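\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\title{Zero-sum impulse games with Takagi or Brownian fixed costs: actions on a countable set of dates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the players act in a finite horizon zero-sum stochastic differential game with impulse controls. The data are bounded and Lipschitz, terminal impulses are strictly unprofitable, and the fixed costs are continuous functions of time known to both players. For two classes of rough fixed costs, we show that the entrance times into the action regions lie in a deterministic countable set. If the fixed costs are triadic Takagi--Landsberg functions of exponent $H<1/2$ in opposite phase, every action after the initial time occurs at a rational date. The Bermudan scheme with step $\delta=3^{-m}$ then has error at most $C\exp(-\delta^{2H-1}/C)$ at time zero, and this rate is attained. If the fixed costs are independent Brownian paths, impulses are unconstrained and carry no other cost, and the noise is additive and nondegenerate, then after the initial time each player acts only at local minima of his own cost.
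\end{abstract}

\noindent{\bf AMS subject classifications}: 93E20, 49N25, 49N70, 60G40, 60J65

\medskip
\noindent{\bf Keywords}: stochastic differential game, impulse control, optimal stopping, Takagi function, Brownian local minima

\section{Introduction}

We consider a system whose state, started from $X_{t-}=x$, evolves on $[t,T]$ according to
\begin{equation}\label{state}
X_s=x+\int_t^s b(r,X_r)dr+\int_t^s\sigma(r,X_r)dW_r
+\sum_{\tau_m\le s}\xi_m\prod_{l\ge1}\ind_{\{\tau_m\ne\rho_l\}}+\sum_{\rho_l\le s}\eta_l .
\end{equation}
Player I chooses $u=(\tau_m,\xi_m)_m$, with impulses in a convex cone $\mathcal U\subset\R^n$. Player II chooses $v=(\rho_l,\eta_l)_l$, with impulses in a convex cone $\mathcal V$. The product cancels any impulse of player I that coincides with one of player II. Player I maximizes, and player II minimizes,
\begin{equation}\label{gain}
J(t,x,u,v)=\E\Big[\int_t^Tf(s,X_s)ds-\sum_{\tau_m\le T}c(\tau_m,\xi_m)\prod_{l\ge1}\ind_{\{\tau_m\ne\rho_l\}}
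+\sum_{\rho_l\le T}\chi(\rho_l,\eta_l)+g(X_T)\Big].
\end{equation}

Yong \cite{Y} and Tang and Yong \cite{TY} worked with impulse costs that do not increase with time, and Cosso \cite{C} kept this condition in his proof that the game has a value. El Asri and Mazid \cite{EM} allow costs that are merely uniformly continuous. They add a hypothesis, (H5) in their paper, that all action times other than $t$ and $T$ are rational. Azimzadeh \cite{A} uses rational action times in a game with one impulse player, and Perninge \cite{P1,P2} treats related games by truncating the number of impulses instead. In these works rational dates are an approximation device. An optimal action is triggered when a diffusion enters a closed set, and for regular costs one expects such a time to have a diffuse law.

We ask whether the restriction can be exact. Once the costs are allowed to oscillate as in \cite{EM}, can players who are free to act at any stopping time choose to act only on a deterministic countable set? We prove that they do so for two classes of costs. Write $c=k(t)+c_0(t,\xi)$ and $\chi=\kappa(t)+\chi_0(t,\eta)$. We assume that $b,\sigma,f,g$ are bounded and Lipschitz and that terminal impulses are strictly unprofitable.

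\begin{enumerate}
\item Let $k$ and $\kappa$ be triadic Takagi--Landsberg functions of exponent $H<1/2$ in opposite phase, with any positive amplitudes. Let $c_0,\chi_0$ be nonnegative, subadditive and $1/2$-H\"older in time. Then all action times after the initial time are rational (Theorem \ref{takagi}). The diffusion may be degenerate.
\item For these costs, the Bermudan scheme of step $\delta=3^{-m}$ approximates the value at time zero within $C\exp(-\delta^{2H-1}/C)$, and an example shows that the exponent is sharp (Theorem \ref{rate}). For comparison, the error is of order $\delta$ in the regular stopping problems of Dupuis and Wang \cite{DW}.
\item Let $k,\kappa$ be independent Brownian paths, on the event that they are positive and satisfy the terminal condition. Let $c_0=\chi_0=0$ and $\mathcal U=\mathcal V=\R^n$, and let $\sigma$ be constant and invertible. Then for almost every pair of paths, each player acts after the initial time only at local minima of his own cost (Theorem \ref{brown}).
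\end{enumerate}

In the first case the cost moves faster than the state, and a large deviation estimate suffices. In the third they move at the same speed, and the proof combines smooth fit with a count of the points where the cost is touched by a corner. To our knowledge these phenomena are new even for a single player. The theory of obstacle problems with Brownian forcing \cite{MS} gives existence and uniqueness, and does not describe the law of the stopping time. We use a theorem of Abramson and Evans \cite{AE} on Lipschitz minorants, and we borrow from Gittins index theory the device of embedding a stopping problem in a monotone family (see Bank and El Karoui \cite{BK}). We do not treat Takagi costs with $H\ge1/2$, or Brownian costs combined with proportional costs or multiplicative noise.

Section 2 lists the assumptions. Section 3 defines the game and constructs a candidate value. Section 4 identifies it with the two value functions and describes the optimal play. Sections 5 and 6 deal with Takagi and Brownian costs respectively.

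\section{Assumptions and formulation of the problem}

We write $\|\cdot\|$ for the supremum norm and $C$ for a positive constant that may change from line to line.

\medskip
\noindent(\textbf{A1}) $b:[0,T]\times\R^n\to\R^n$ and $\sigma:[0,T]\times\R^n\to\R^{n\times d}$ are bounded, continuous, and Lipschitz in $x$ uniformly in $t$.

\noindent(\textbf{A2}) $f$ and $g$ are bounded, continuous, and Lipschitz in $x$ uniformly in $t$.

\noindent(\textbf{A3}) $c(t,\xi)=k(t)+c_0(t,\xi)$ and $\chi(t,\eta)=\kappa(t)+\chi_0(t,\eta)$. The functions $k,\kappa$ are continuous and bounded below by some $k_*>0$. The functions $c_0,\chi_0$ are continuous, nonnegative, subadditive in the impulse, and $1/2$-H\"older in $t$ uniformly in the impulse.

\medskip
We call the costs \emph{purely fixed} if $\mathcal U=\mathcal V=\R^n$ and $c_0=\chi_0=0$. Let $Y^{t,x}$ solve \eqref{state} without impulses, and let $\mathcal L$ be its generator. For bounded continuous $\varphi:\R^n\to\R$ set
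\begin{gather*}
M_t\varphi(x)=\sup_{\xi\in\mathcal U}[\varphi(x+\xi)-c(t,\xi)],\qquad
N_t\varphi(x)=\inf_{\eta\in\mathcal V}[\varphi(x+\eta)+\chi(t,\eta)],\\
\bar M_t\varphi=\varphi\vee M_t\varphi,\qquad \bar N_t\varphi=\varphi\wedge N_t\varphi,\qquad
P_{t,s}\varphi(x)=\E\Big[\varphi(Y^{t,x}_s)+\int_t^sf(r,Y^{t,x}_r)dr\Big],\\
e_1(t,\varphi)=\inf_x(\varphi-M_t\varphi),\qquad e_2(t,\varphi)=\inf_x(N_t\varphi-\varphi).
\end{gather*}
The operators $\bar M_t,\bar N_t,P_{t,s}$ are monotone and commute with the addition of constants, so they are nonexpansive. The first two also commute with translations. For $\gamma\in\{1/2,1\}$ let
\[
\Gamma_\gamma(k)=\{t\in[0,T):\ \text{for some }C,\ k(s)\ge k(t)-C(s-t)^\gamma\text{ for all }s\in[t,T]\}.
\]

\noindent(\textbf{A4}) $e_1(T,g)>0$ and $e_2(T,g)>0$.

\noindent(\textbf{A5}) $\Gamma_\gamma(k)\cap\Gamma_\gamma(\kappa)=\emptyset$, where either $\gamma=1/2$, or $\gamma=1$ and the costs are purely fixed.

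\medskip
We will check that (A5) is automatic for the costs of Sections 5 and 6. Compared with \cite{EM}, we ask for bounded coefficients, Lipschitz gains and a strict terminal inequality. We need no inclusion between the cones and no inequality linking $c$ to $\chi$.

The Hamilton--Jacobi--Bellman--Isaacs equation of the game is
\begin{equation}\label{hjbi}
\max\{\min[-\partial_tV-\mathcal LV-f,\ V-M_tV],\ V-N_tV\}=0,\qquad V(T,\cdot)=g.
\end{equation}
Our problem is to find the times at which the state enters the \emph{action regions}
\[
\cR_1=\{(t,x):V=M_tV\},\qquad \cR_2=\{(t,x):V=N_tV\}.
\]
Changing the signs of $f$ and $g$ exchanges the players, apart from the priority in \eqref{state}. We therefore write most proofs for player I only.

\section{The stochastic differential game problem}

\subsection{Setting of the problem}

Let $(\cF_s)$ be the augmented filtration of the $d$-dimensional Brownian motion $W$.

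\begin{defi}
A control of player I on $[t,T]$ is a sequence $u=(\tau_m,\xi_m)$, where the $\tau_m$ are nondecreasing stopping times in $[t,T]\cup\{\infty\}$ and $\xi_m\in\mathcal U$ is $\cF_{\tau_m}$-measurable. It is admissible if $\E\sum_{\tau_m\le T}c(\tau_m,\xi_m)<\infty$. Admissible controls of player II are defined in the same way.
\end{defi}

An admissible control has a finite expected number of impulses. For bounded costs the two conditions are equivalent.

\begin{defi}
A strategy $\alpha$ of player I maps admissible controls of player II to admissible controls of player I, with the following property. For every stopping time $\theta\le T$, if $v$ and $v'$ a.s.\ have the same impulses in $[t,\theta)$, then so do $\alpha(v)$ and $\alpha(v')$. Strategies $\beta$ of player II are defined symmetrically.
\end{defi}

The lower and upper values are
\[
V^-(t,x)=\inf_\beta\sup_uJ(t,x,u,\beta(u)),\qquad V^+(t,x)=\sup_\alpha\inf_vJ(t,x,\alpha(v),v).
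\]

\subsection{Preliminary results}

In this subsection and in Section 4 we assume (A1)--(A5). A \emph{schedule} $\pi=(D_1,D_2)$ is a pair of disjoint finite subsets of $[0,T)$. Its mesh $|\pi|$ is the largest gap in $D_1\cup\{0,T\}$ or in $D_2\cup\{0,T\}$.

The Bermudan scheme $w=w^\pi$ starts from $w(T)=g$. For $t<T$, let $t'$ be the first point of $D_1\cup D_2\cup\{T\}$ strictly after $t$, and put
\[
w(t+)=P_{t,t'}w(t'),\qquad
w(t)=\begin{cases}\bar M_tw(t+),&t\in D_1,\\ \bar N_tw(t+),&t\in D_2,\\ w(t+),&\text{otherwise.}\end{cases}
\]
Then $|w|\le C_0:=\|g\|+T\|f\|$. Since $\E|Y^{t,x}_s-Y^{t,y}_s|\le e^{C(s-t)}|x-y|$, the function $w$ is Lipschitz in $x$ with a constant $L$ independent of $\pi$.

\begin{lem}\label{slack}
There is $C_1$, independent of $\pi$, such that for $t<s$ and $\varphi\in\{w(t),w(t+)\}$,
\[
e_1(t,\varphi)\ge e_1(s,w(s))+k(t)-k(s)-C_1(s-t)^\gamma .
\]
The same holds with $e_2$ and $\kappa$.
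\end{lem}

\begin{proof}
The inequality $e_1(s,\psi)\ge e$ says that $\psi(\cdot+\xi)\le\psi+c(s,\xi)-e$ for all $\xi\in\mathcal U$. It is therefore preserved by every $\bar M_r$ and $\bar N_r$. For purely fixed costs $e_1(s,\psi)=k(s)-\osc\psi$, and $P_{r,r'}$ increases the oscillation by at most $2\|f\|(r'-r)$. This proves the case $\gamma=1$.

In general, let $\Phi(r)$, $r\le s$, be obtained from $w(s)$ by the same recursion with every operator $P$ replaced by the identity. Then $e_1(s,\Phi(r))\ge e_1(s,w(s))$. With $\epsilon=\sqrt{s-t}$ we claim that
\[
|w(r,x)-\Phi(r,y)|\le L\sqrt{|x-y|^2+\epsilon^2}+C(s-r)/\epsilon\qquad\text{for all }x,y.
\]
This holds at $r=s$. It is preserved when $\bar M_r$ or $\bar N_r$ is applied to both functions. By It\^o's formula it is also preserved when $P$ is applied to $w$ alone. Hence
\begin{equation}\label{frozen}
\|w(t)-\Phi(t)\|\le C\sqrt{s-t},
\end{equation}
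and likewise at $t+$. Finally, (A3) gives $e_1(t,\cdot)\ge e_1(s,\cdot)+k(t)-k(s)-C\sqrt{s-t}$.
\end{proof}

Define the continuous nonnegative function
\[
\ell_1(t)=\sup_{t\le s\le T}\big[k(t)-k(s)-C_1(s-t)^\gamma+e_1(T,g)\ind_{\{s=T\}}\big],
\]
and define $\ell_2$ in the same way from $\kappa$ and $e_2$. Subadditivity gives $e_i(s,w(s))\ge0$ for $s\in D_i$. Lemma \ref{slack} then yields, uniformly in $t$,
\begin{equation}\label{ell}
e_i(t,w(t))\wedge e_i(t,w(t+))\ge\ell_i(t)-o(1)\qquad\text{as }|\pi|\to0 .
\end{equation}
Let $Z_i=\{\ell_i=0\}$. By (A4) these are compact subsets of $[0,T)$. They lie in $\Gamma_\gamma(k)$ and $\Gamma_\gamma(\kappa)$ respectively, so they are disjoint. Fix $\delta_0,\ell_*>0$ such that
\begin{equation}\label{sep}
\dist(Z_1,Z_2)>4\delta_0,\qquad \ell_i(t)\ge\ell_*\ \text{ whenever }\dist(t,Z_i)\ge\delta_0 .
\end{equation}

\begin{pro}\label{limit}
As $|\pi|\to0$, $w^\pi$ converges uniformly to a function $V$ with the following properties.
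\begin{enumerate}
\item[(i)] $V$ is bounded by $C_0$, uniformly continuous and $L$-Lipschitz in $x$. Moreover $V(T)=g$ and $e_i(t,V(t))\ge\ell_i(t)$. In particular $\cR_i$ is a closed subset of $Z_i\times\R^n$.
\item[(ii)] Let $\theta\le\theta'\le T$ be stopping times, let $Y$ solve the uncontrolled equation on $[\theta,T]$, and put $G_s=V(s,Y_s)+\int_\theta^sf(r,Y_r)dr$. If $(s,Y_s)\notin\cR_1$ for $\theta\le s<\theta'$, then $\E[G_{\theta'}|\cF_\theta]\ge G_\theta$. With $\cR_2$ in place of $\cR_1$ the reverse inequality holds.
\end{enumerate}
\end{pro}

\begin{proof}
We use a scaling that is classical in impulse control (see \cite{I}). Since the costs are at least $k_*$, for $\lambda\in[0,1]$ we have
\begin{equation}\label{scale}
e_i(t,\varphi)\ge-\lambda k_*\quad\Longrightarrow\quad e_i(t,(1-\lambda)\varphi)\ge0 .
\end{equation}

\textbf{Step 1.} Let $t_1-t_0\le\delta_0$. By \eqref{sep}, one of the $\ell_i$, say $\ell_2$, is at least $\ell_*$ on $[t_0,t_1]$. Fix $\lambda\in(0,1)$ and let $w,w'$ come from two sufficiently fine schedules. By \eqref{ell}, their $\bar N$-steps in $[t_0,t_1]$ change nothing, and $e_1(t,w(t))\ge-\lambda k_*$. The function
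\[
\tilde w(t)=(1-\lambda)w(t)+\lambda\|f\|(t_1-t)+\lambda C_0+\|w(t_1)-w'(t_1)\|
\]
thus satisfies $\bar M_t\tilde w(t)=\tilde w(t)\ge P_{t,s}\tilde w(s)$ for $t_0\le t\le s\le t_1$, and $\tilde w(t_1)\ge w'(t_1)$. Backward induction gives $w'\le\tilde w$ on $[t_0,t_1]$. Exchanging $w$ and $w'$ and covering $[0,T]$ by finitely many such intervals, we get $\|w-w'\|\le C\lambda$. So the limit exists.

\textbf{Step 2.} Fix $\lambda\in(0,1)$. If $s-t$ and $|\pi|$ are small, then $e_i(r,w(s))\ge-\lambda k_*$ for $r\in[t,s]$. By \eqref{scale}, $(1-\lambda)w(s)$ is fixed by all these $\bar M_r$ and $\bar N_r$, whence $\|\Phi(t)-w(s)\|\le2\lambda C_0$. With \eqref{frozen} this gives uniform continuity in time. The rest of (i) follows from \eqref{ell}.

\textbf{Step 3.} Stop the path at the first time that $V-M_sV\le\epsilon$, if this precedes $\theta'$. The process $w(s,Y_s)+\int_\theta^sf$ is a martingale between the dates of $\pi$, and its jump at a date $s$ is $w(s+,Y_s)-w(s,Y_s)$. This jump is nonnegative for $s\in D_2$. For fine $\pi$, it vanishes at every $s\in D_1$ before the stopping time. Let $|\pi|\to0$ and then $\epsilon\to0$ to obtain (ii).
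\end{proof}

By It\^o's formula, (i) and (ii) make $V$ a viscosity solution of \eqref{hjbi}. We record one more consequence. Since $c(s,\xi+\xi')\le c(s,\xi)+c(s,\xi')-k_*$ and $M_sV\le V$,
\begin{equation}\label{land}
V(s,y+\xi)-c(s,\xi)\ge V(s,y)-k_*/2\quad\Longrightarrow\quad (V-M_sV)(s,y+\xi)\ge k_*/2 .
\end{equation}
Thus a nearly optimal impulse lands away from the action region.

\section{The value functions}

\begin{theo}\label{value}
Under (A1)--(A5), $V^-=V^+=V$. For every $(t,x)$ and $\epsilon\in(0,k_*]$ there are strategies $\alpha,\beta$ such that
\[
J(t,x,u,\beta(u))-\epsilon\le V(t,x)\le J(t,x,\alpha(v),v)+\epsilon\qquad\text{for all admissible }u,v.
\]
They generate a play $u=\alpha(v)$, $v=\beta(u)$ whose action times are the successive entrance times of the state into $\cR_1\cup\cR_2$, with player I acting on $\cR_1$ and player II on $\cR_2$. One may take $\epsilon=0$ if the cones are closed and the extrema defining $M_sV$ and $N_sV$ are attained.
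\end{theo}

The last condition holds, for example, for closed cones and costs tending to infinity with the impulse, or for purely fixed costs and data periodic in $x$.

\begin{proof}
\textbf{Step 1. The rule.} On $\cR_1$ choose Borel maps $\hat\xi_j$, $j\ge1$, with
\[
V(s,y+\hat\xi_j(s,y))-c(s,\hat\xi_j(s,y))\ge V(s,y)-2^{-j}\epsilon .
\]
By uniform continuity and (A1), we can choose $\delta_1\in(0,\delta_0]$ with two properties. First, $|\E[G_{\theta'}-G_\theta|\cF_\theta]|\le\ell_*/2$ whenever $\theta\le\theta'\le\theta+\delta_1$. Second, an uncontrolled path started where $V-M_sV\ge k_*/2$ reaches $\cR_1$ within time $\delta_1$ with probability at most $1/2$.

Call $s$ \emph{blocked} if an impulse of the opponent was executed in $(s-\delta_1,s)$. Player I makes his $j$-th attempt, of size $\hat\xi_j(s,X_{s-})$, at the first unblocked time $s=\tau_j$ with $(s,X_{s-})\in\cR_1$. Here $s>\tau_{j-1}$, or $s\ge t$ when $j=1$, and $\tau_j=\infty$ if there is no such time.

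This first time exists. Indeed, suppose eligible times decrease strictly to $s$. Then the opponent executed no impulse at $s$. By \eqref{land} and right continuity, $s\ne\tau_{j-1}$. The blocked set is open and $\cR_1$ is closed, so $s$ is eligible. Note also that the attempts made in $[t,s]$ depend only on the opponent's impulses in $[t,s)$.

\textbf{Step 2. The gain.} Fix an admissible $v$. Let $u^m$ consist of the first $m$ attempts, and set $\theta_m=\tau_{m+1}\wedge T$ and $p_j=\PP(\tau_j<T)$. Call an executed impulse of the opponent \emph{near} if it occurs within $\delta_0$ of $Z_1$. Let $\nu_m$ count the near impulses before $\theta_m$.

Consider the accumulated gain plus $V(s,X_s)$ on $[t,\theta_m)$. The impulses of player I lower it by at most $\epsilon$ in total. An impulse of the opponent does not lower it, and a near one raises it by at least $\ell_*$. Between impulses the state is outside $\cR_1$, except possibly during the time $\delta_1$ after a near impulse. Each such exceptional stretch costs at most $\ell_*/2$ in conditional mean. By Proposition \ref{limit}(ii) the other stretches cost nothing. We may sum over the stretches, since their increments are bounded and their number is integrable.

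The gain under $u^m$ from $\theta_m$ onwards is at least $-C_0$, and is at least $V(T,X_{T-})$ if $\theta_m=T$. Therefore
\begin{equation}\label{ver1}
J(t,x,u^m,v)\ge V(t,x)-\epsilon+\tfrac12\ell_*\E\nu_m-2C_0p_{m+1}.
\end{equation}

\textbf{Step 3. The number of attempts.} If $\tau_{j+1}<T$, there are three possibilities: $\tau_{j+1}-\tau_j>\delta_1$; a near impulse occurs in $[\tau_j,\tau_{j+1})$; or the uncontrolled path returns to $\cR_1$ within $\delta_1$ from a point satisfying the conclusion of \eqref{land}. Hence
\[
\sum_{j\le m}p_{j+1}\le T/\delta_1+\E\nu_m+\tfrac12\sum_{j\le m}p_j,
\qquad\text{so}\qquad mp_{m+1}\le\sum_{j\le m+1}p_j\le C(1+\E\nu_m).
\]
Together with \eqref{ver1}, this gives $m_0$ and $C$, independent of $v$, such that
\begin{equation}\label{ver2}
J(t,x,u^m,v)\ge V(t,x)-\epsilon-C/m\qquad(m\ge m_0).
\end{equation}
Each attempt costs at most $2C_0+\epsilon$. The full rule is thus admissible and defines a strategy $\alpha$. Dominated convergence gives $J(t,x,\alpha(v),v)\ge V(t,x)-\epsilon$, so $V^+\ge V$.

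\textbf{Step 4. Conclusion.} Let $\beta'$ be any strategy of player II. Let $u^0$ have no impulses, and let $u^{j+1}$ be the first $j+1$ attempts of the rule against $\beta'(u^j)$. We claim that $u^j$ consists of the first $j$ attempts against $\beta'(u^j)$. If this holds for $j$, then $u^j$ and $u^{j+1}$ agree before $\tau_{j+1}\wedge T$. So do their images under $\beta'$, and by Step 1 the claim holds for $j+1$. Now \eqref{ver2} with $v=\beta'(u^m)$ gives $V^-\ge V$.

Of the priority rule we used only that the players never execute impulses at the same time, and that an attempt is cancelled only when the opponent executes one. The same proof therefore applies to player II. It gives $\beta$ and $V^\pm\le V$.

Finally, let the appropriate player act at each successive entrance time into $\cR_1\cup\cR_2$. By \eqref{sep}, no impulse is near and no action is blocked. The count of Step 3 shows that this play is admissible, and by construction $u=\alpha(v)$ and $v=\beta(u)$.
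\end{proof}

It remains to study one entrance time. For a starting point $(t,x)$ write $Y=Y^{t,x}$ and
\[
\tau=\inf\{s\ge t:(s,Y_s)\in\cR_1\cup\cR_2\},\qquad E_i=\{t<\tau<T,\ (\tau,Y_\tau)\in\cR_i\},
\]
with $\inf\emptyset=\infty$. From now on $G_s=V(s\wedge\tau,Y_{s\wedge\tau})+\int_t^{s\wedge\tau}f(r,Y_r)dr$. By Proposition \ref{limit} this is a continuous martingale. Although $V$ may be very rough in time, $G$ has bounded volatility.

\begin{lem}\label{vol}
The density of $\langle G\rangle$ is at most $d\,L^2\|\sigma\|^2$, where $\sigma$ carries the Frobenius norm.
\end{lem}

\begin{proof}
Write $G=G_t+\int z\cdot dW$. For partitions $(s_i)$ of $[s,s']$ with mesh tending to zero, $\sum\Delta_iG\,\Delta_iW\to\int_s^{s'}z_rdr$ in probability. If $s_{i+1}\le\tau$, then $\Delta_iG=A_i+A_i'$, where
\[
A_i=V(s_{i+1},Y_{s_i})-V(s_i,Y_{s_i}),\qquad |A'_i|\le L|\Delta_iY|+\|f\|(s_{i+1}-s_i).
\]
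The $A_i$ are $\cF_{s_i}$-measurable and tend to zero uniformly, so $\sum\ind_{\{s_i<\tau\}}A_i\Delta_iW\to0$ in $L^2$. The one interval containing $\tau$ contributes $o(1)$. The Cauchy--Schwarz inequality applied to the remaining sum gives $|\int_s^{s'}z_rdr|\le\sqrt d\,L\|\sigma\|(s'-s)$.
\end{proof}

\section{Takagi--Landsberg costs}

Fix $H\in(0,1/2)$ and positive constants $k_0,\kappa_0,a,a'$. In this section
\begin{equation}\label{tak}
k(t)=k_0+a\Theta(t),\qquad\kappa(t)=\kappa_0+a'\Theta(t+\tfrac12),\qquad
\Theta(t)=\sum_{j\ge0}3^{-jH}\dist(3^jt,\Z).
\end{equation}
We use the disjoint grids $\mathbb D_1^m=3^{-m}\Z$ and $\mathbb D_2^m=\frac12+3^{-m}\Z$, and we put $\mathbb D_i=\bigcup_m\mathbb D_i^m$. An interval of \emph{level} $j$ is a closed interval between consecutive points of $3^{-j}\Z$.

\subsection{Rational action times}

\begin{lem}\label{cusp}
If $s\notin\mathbb D^m_1$, then $s$ is interior to an interval $[p,p']$ of some level $j\ge m$ such that
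\[
\Theta(s)\ge\Theta(p)\wedge\Theta(p')+3^{-jH}/6 .
\]
Moreover, the costs \eqref{tak} satisfy (A5) with $\gamma=1/2$.
\end{lem}

\begin{proof}
As long as $\dist(3^js,\Z)<1/6$, this distance triples when $j$ increases by one. So it is at least $1/6$ for some $j\ge m$. On the interval of level $j$ containing $s$, the terms of $\Theta$ of index less than $j$ are concave. The other terms are nonnegative and vanish at the ends. This proves the inequality.

Since $3^j$ is odd, $\Theta(t)+\Theta(t+\frac12)$ is constant. A point $t\in\Gamma_{1/2}(k)\cap\Gamma_{1/2}(\kappa)$ would thus satisfy $|\Theta(s)-\Theta(t)|\le C\sqrt{s-t}$ on $[t,T]$. But $[t,t+2\cdot3^{-j}]$ contains an interval of level $j$. Applying the preceding argument at its midpoint shows that $\Theta$ oscillates on it by at least $3^{-jH}/2$. This is a contradiction for large $j$.
\end{proof}

\begin{theo}\label{takagi}
Assume (A1)--(A4) and \eqref{tak}. For every $(t,x)$ and $i=1,2$, almost surely on $E_i$ we have $\tau\in\mathbb D_i$. More precisely, there is $C$, independent of $(t,x)$ and $m$, such that
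\begin{equation}\label{tail}
\PP\big(E_i,\ \tau\notin\mathbb D_i^m,\ [t,\tau]\cap\mathbb D^m_i\ne\emptyset\big)\le\epsilon_m:=C\exp\big(-3^{m(1-2H)}/C\big).
\end{equation}
\end{theo}

\begin{proof}
The first assertion follows from \eqref{tail} as $m\to\infty$. It suffices to prove \eqref{tail} for $i=1$ and large $m$.

On the event considered, Lemma \ref{cusp} gives an interval $[p,p']$ of level $j\ge m$ with $t\le p<\tau<p'$ and $k(\tau)\ge k(p)\wedge k(p')+a3^{-jH}/6$. As $\tau\in Z_1$ and $m$ is large, $p'\le T$ and $k(p')\ge k(\tau)-C_13^{-j/2}$. Since $H<1/2$, the minimum is therefore attained at $p$.

The interval $[p,p']$ misses $Z_2$. By Proposition \ref{limit}(ii), for every $s\in[p,p']$,
\[
V(p)\ge P_{p,s}V(s)\ge V(s)-C3^{-j/2}.
\]
Using this with $s=\tau$, together with (A3) and $(\tau,Y_\tau)\in\cR_1$, we obtain
\begin{align*}
V(p,Y_p)\ge M_pV(p,Y_p)&\ge M_\tau V(\tau,Y_p)+k(\tau)-k(p)-C3^{-j/2}\\
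&\ge V(\tau,Y_\tau)-L|Y_\tau-Y_p|+a3^{-jH}/6-C3^{-j/2}.
\end{align*}
For large $m$ it follows that
\[
\sup_{p\le s\le p'}\big(|G_s-G_p|+L|Y_s-Y_p|\big)\ge a3^{-jH}/12 .
\]
For a fixed interval of level $j$, Lemma \ref{vol}, (A1) and the exponential martingale inequality bound the probability of this event by $C\exp(-3^{j(1-2H)}/C)$. There are at most $3^jT$ such intervals in $[t,T]$. Summing over them and over $j\ge m$ gives \eqref{tail}.
\end{proof}

\subsection{Convergence of the Bermudan scheme}

Let $w^m$ be the scheme for the schedule $D_i=\mathbb D_i^m\cap[0,T)$, and let $\delta=3^{-m}$.

\begin{theo}\label{rate}
Under (A1)--(A4) and \eqref{tak},
\[
\|V(0)-w^m(0)\|\le C\exp(-\delta^{2H-1}/C).
\]
For every $H\in(0,1/2)$ there are data satisfying these assumptions for which $\|V(0)-w^m(0)\|\ge\exp(-C\delta^{2H-1})$ for all large $m$.
\end{theo}

\begin{proof}
\textbf{Step 1. Upper bound.} Let $m$ be large. Delete the dates of $D_1$ within $2\delta_0$ of $Z_2$, and those of $D_2$ within $2\delta_0$ of $Z_1$. By \eqref{ell} and \eqref{sep}, $w^m$ does not change. List the remaining dates, together with $0$ and $T$, as $t_0<t_1<\cdots$. Let $R_j$ be the operator applied at $t_j$, namely $\bar M_{t_j}$, $\bar N_{t_j}$ or the identity. Put $\varphi=P_{t_j,t_{j+1}}V(t_{j+1})$. We claim that
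\begin{equation}\label{step}
\|V(t_j)-R_j\varphi\|\le C\epsilon_m .
\end{equation}

Within distance $\delta$ of $Z_i$, the remaining dates are exactly those of $D_i$. Also $0\in\Gamma_{1/2}(k)$, so $Z_2$ is at positive distance from $0$. Hence, if $[t_j,t_{j+1})$ meets $Z_i$, then $t_j\in D_i$ and $t_{j+1}\le t_j+\delta$. By \eqref{tail}, a path started at $(t_j,x)\notin\cR_1\cup\cR_2$ therefore has $\PP(\tau<t_{j+1})\le2\epsilon_m$. Since $G$ is a martingale,
\begin{equation}\label{off}
|V(t_j,x)-\varphi(x)|\le C\epsilon_m\qquad\text{for such }x.
\end{equation}
If $t_j\notin Z_1\cup Z_2$, this holds for all $x$, and \eqref{step} follows from $R_jV(t_j)=V(t_j)$.

If $t_j\in Z_1$, then $R_j=\bar M_{t_j}$ and $[t_j,t_{j+1}]$ misses $Z_2$. So $V(t_j)\ge\varphi$, and hence $V(t_j)\ge\bar M_{t_j}\varphi$. Off $\cR_1$ the opposite bound is \eqref{off}. On $\cR_1$, apply \eqref{off} at the landing point of a nearly optimal impulse, as \eqref{land} permits. This gives $V(t_j,x)\le M_{t_j}\varphi(x)+C\epsilon_m$. The case $t_j\in Z_2$ is symmetric, which proves \eqref{step}.

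The operators are nonexpansive and there are at most $C/\delta$ dates. Summing \eqref{step} gives the upper bound.

\textbf{Step 2. An estimate on $\Theta$.} Summing the series gives $\Theta(3^{-i})=F(3^{-i})$, where $F(s)=(s^H-s)/(3^{1-H}-1)$. Choose for $T\le1/64$ a power of $3$ so small that $F'(s)\ge s^{H-1}/C$ on $(0,T]$. By the concavity used in Lemma \ref{cusp}, on $[3^{-i},3^{1-i}]$ the function $\Theta(s)$ is at least the chord of $F$ plus $3^{-iH}\Theta(3^is)$. Also $\Theta(s)\ge s^H/6$ on $[0,1/2]$, as one sees from the term with $1/6<3^js\le1/2$. Use this last bound and periodicity for $s\le3\delta/2$, and the chords for $s\ge3\delta/2$. We get, with $C$ depending only on $H$,
\begin{equation}\label{grow}
\Theta(s)-\Theta(\delta)\ge(s-\delta)^H/C\qquad(\delta\le s\le T).
\end{equation}

\textbf{Step 3. The example.} Take $n=d=1$, $b=f=0$, $\sigma=1$ and $g(x)=(-1)\vee x\wedge1$. Take purely fixed costs $k=1+a\Theta$ and $\kappa=3+\Theta(\cdot+\frac12)$, with $a$ large. Then (A4) holds, $|V|\le1$ and $\cR_2=\emptyset$. The function $V(s,\cdot)$ is nondecreasing and $1$-Lipschitz with supremum $1$. Hence $M_sV=h(s):=-a\Theta(s)$. Backward induction gives $w^m\le V$.

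Let $m$ be large and start from $(\delta,y)$ with $h(\delta)<V(\delta,y)\le1/4$. On $\{\tau<T\}$, \eqref{grow} gives $G_\tau-G_\delta\le-a(\tau-\delta)^H/C$. Lemma \ref{vol} gives $d\langle G\rangle\le ds$. Splitting $\tau-\delta$ dyadically,
\[
\PP(\tau<T)\le\sum_{i\ge0}\exp(-a^22^{i(1-2H)}/C)\le1/4
\]
for a suitable $a$, which we now fix. Moreover $\PP(|G_T|>1/2)\le16T\le1/4$. So with probability at least $1/2$ we have $\tau=\infty$ and $|Y_T|\le1/2$. For $0\le z\le1/2$, Proposition \ref{limit}(ii) applied to $Y+z$ now yields
\begin{equation}\label{slope}
V(\delta,y+z)\ge\E V(\tau\wedge T,Y_{\tau\wedge T}+z)\ge V(\delta,y)+z/2 .
\end{equation}

For any $y$ we have $V(\delta,y)\le\E[h(\delta)\vee g(Y^{\delta,y}_T)]$, which tends to $h(\delta)<0$ as $y\to-\infty$. Hence there is $x^*$ with $P_{0,\delta}V(\delta)(x^*)=0$. Then $w^m(0,x^*)\le0$ and $V(\delta,x^*)\le\sqrt\delta$. By \eqref{slope} and monotonicity, $V(\delta,y)=h(\delta)$ for $y\le x^*-z_0$, where $z_0=2(\sqrt\delta-h(\delta))\le C\delta^H$. For such $y$ and large $m$,
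\[
\psi(y):=P_{\delta/3,\delta}V(\delta)(y)\le h(\delta)+\sqrt\delta\le h(\delta/3)-\delta^H/C .
\]
Since $V(0)\ge P_{0,\delta/3}(\psi\vee h(\delta/3))$ and $P_{0,\delta/3}\psi(x^*)=0$, we conclude that
\[
V(0,x^*)\ge C^{-1}\delta^H\,\PP(W_{\delta/3}\le-z_0)\ge\exp(-C\delta^{2H-1}).\qedhere
\]
\end{proof}

\section{Brownian costs}

We now draw the costs at random before the game, independently of $W$, and reveal them to both players. Besides (A1) and (A2) we assume the following.

\medskip
\noindent(\textbf{A6}) The costs are purely fixed, $\sigma$ is a constant invertible matrix, and $b,f$ are Lipschitz in $(t,x)$. The law of $(k,\kappa)$ is absolutely continuous with respect to that of a planar Brownian motion started at a fixed point. Almost surely, $k$ and $\kappa$ are positive and (A4) holds.

\medskip
An example is a pair of independent Brownian motions started above $\osc g$ and conditioned to stay there.

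Assumption (A5) holds a.s.\ with $\gamma=1$. Indeed, fix an integer $C$ and consider $k(T-r)-k(T)-Cr$ and $\kappa(T-r)-\kappa(T)-Cr$. A point $t$ that belongs to $\Gamma_1(k)$ and $\Gamma_1(\kappa)$ with constant $C$ gives a time $r=T-t>0$ at which both processes are at their running minima. By Girsanov's theorem and L\'evy's reflection theorem this has probability zero, because planar Brownian motion does not return to the origin.

\subsection{A stopping problem with a Brownian obstacle}

Fix $t_0<t_1$. Call $p\in(t_0,t_1)$ a \emph{cone point} of a function $h$ if, for some $S$, $h(s)\le h(p)+S|s-p|$ on $[t_0,t_1]$. Put $S_0=\|f\|+1$. For $S\ge S_0$, let $A_S(h)$ be the set of $p\in[t_0,t_1]$ such that
\[
h(s)\le h(p)+S(p-s)\ \text{ on }[t_0,p],\qquad h(s)\le h(p)+S_0(s-p)\ \text{ on }[p,t_1].
\]

\begin{lem}\label{count}
If $h$ has Brownian increments, then $\liminf_{S\to\infty}\#A_S(h)/S<\infty$ almost surely.
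\end{lem}

\begin{proof}
For a Brownian motion $B$ and $\nu\ge0$, the explicit density of $\sup_{r\le s}(B_r-\nu r)$ is at most $2\nu+s^{-1/2}$. Cut $[t_0,t_1]$ into intervals $[s_i,s_{i+1}]$ of length $\delta\le S^{-2}$, and let $o_i$ be the oscillation of $h$ on the $i$-th one. If this interval meets $A_S$, then
\[
\sup_{s\le s_i}[h(s)-h(s_i)-S(s_i-s)]\quad\text{and}\quad\sup_{s\ge s_{i+1}}[h(s)-h(s_{i+1})-S_0(s-s_{i+1})]
\]
are both at most $o_i+S\delta$. These two suprema and $o_i$ are independent, and $\E(o_i+S\delta)^2\le C\delta$. Apart from the first and last intervals, the probability is thus at most
\[
C\delta\,\big(S+(s_i-t_0)^{-1/2}\big)\big(S_0+(t_1-s_{i+1})^{-1/2}\big).
\]
Summing over $i$ and letting $\delta\to0$, Fatou's lemma gives $\E\#A_S\le CS$. A second application of Fatou's lemma, along integers $S$, finishes the proof.
\end{proof}

Let $\psi$ be bounded and Lipschitz, and let $h$ be continuous with $h(t_1)<\inf\psi$. Consider the problem of stopping $Y$ with running gain $f$, reward $h(\theta)$ for $\theta<t_1$, and reward $\psi(Y_{t_1})$ at $t_1$. Its value exceeds $h(t)$ by
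\[
U^h(t,x)=\sup_{t\le\theta\le t_1}\E\Big[\int_t^\theta f(r,Y_r^{t,x})dr+h(\theta)-h(t)+\big(\psi(Y^{t,x}_{t_1})-h(t_1)\big)\ind_{\{\theta=t_1\}}\Big].
\]
The reward is continuous except for an upward jump at $t_1$, so the classical theory applies \cite[Chapter I]{PS}. The function $U^h$ is continuous and satisfies dynamic programming. The first entrance time into $\{U^h=0\}$, capped at $t_1$, is optimal. Let $\tau^h$ be this time for a fixed starting point $(t_0,x_0)$.

\begin{pro}\label{stop}
Let $h$ be a Brownian motion run backwards from a given value $h(t_1)<\inf\psi$. For almost every $h$, the time $\tau^h$ is $\PP$-a.s.\ a cone point of $h$ on the event $\{t_0<\tau^h<t_1\}$.
\end{pro}

\begin{proof}
Fix $h$ satisfying the conclusion of Lemma \ref{count}, and let $Y=Y^{t_0,x_0}$. Put $h_\lambda(t)=h(t)+\lambda(t_1-t)$, $U_\lambda=U^{h_\lambda}$ and $\tau_\lambda=\tau^{h_\lambda}$. The tilt adds $-\lambda(\theta-t)$ inside the expectation. So $U_\lambda$ is convex and nonincreasing in $\lambda$, and $\tau_\lambda$ is nonincreasing.

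We will show that the conclusion holds for $h_\lambda$ for almost every $\lambda\in[0,1]$. This suffices. By Fubini's theorem it then holds for one fixed $\lambda$ and almost every $h$, and by the Cameron--Martin theorem the laws of $h_\lambda$ and $h$ are equivalent.

\textbf{Step 1. Trading space for tilt.} Suppose $U_\lambda(s,y)=0$ with $\lambda\in[0,1]$. Testing with deterministic times gives
\begin{equation}\label{right}
h(r)\le h(s)+S_0(r-s)\qquad(s\le r\le t_1),
\end{equation}
and $h(s)\ge\inf\psi-S_0(t_1-s)$. Hence $s\le t_1-\zeta$ for some $\zeta>0$ depending only on $h$ and the data.

For $s\le t_1-\zeta$ we have $\ind_{\{\theta=t_1\}}\le(\theta-s)/\zeta$. Since $\sigma$ is constant, $|Y^{s,y}_r-Y^{s,y'}_r|\le C|y-y'|$ pathwise. Moving the starting point from $y'$ to $y$ thus changes the payoff by at most $K|y-y'|(\theta-s)$, where $K>0$ depends on $h$. Consequently, for every real $\lambda$,
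\begin{equation}\label{dil}
U_\lambda(s,y)\le U_{\lambda-K|y-y'|}(s,y')\qquad(s\le t_1-\zeta).
\end{equation}

\textbf{Step 2. Smooth fit.} From time $\tau_\lambda$ on, the time $\tau_{\lambda-r}$, $r>0$, is optimal for the tilt $\lambda-r$ and admissible for the tilt $\lambda$. On $\{\tau_\lambda<t_1\}$ it follows that
\[
0\le U_{\lambda-r}(\tau_\lambda,Y_{\tau_\lambda})\le r\,\E[\tau_{\lambda-r}-\tau_\lambda\,|\,\cF_{\tau_\lambda}].
\]
By convexity, the middle term divided by $r$ has a limit as $r\downarrow0$. The monotone function $\lambda\mapsto\E\tau_\lambda$ is continuous outside a countable set. For every $\lambda$ outside that set, almost surely on $\{\tau_\lambda<t_1\}$,
\begin{equation}\label{fit}
U_{\lambda-r}(\tau_\lambda,Y_{\tau_\lambda})=o(r)\qquad(r\downarrow0).
\end{equation}
Let $\mathcal B$ be the random set of $\lambda\in[0,1]$ such that $t_0<\tau_\lambda<t_1$, \eqref{fit} holds, and $\tau_\lambda$ is not a cone point of $h$. The functions $h$ and $h_\lambda$ have the same cone points. It remains to prove that $\E|\mathcal B|=0$, where $|\cdot|$ is Lebesgue measure.

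\textbf{Step 3. A cover of $\mathcal B$.} Choose $q>0$ such that
\begin{equation}\label{q}
4q\,\E|Y_\theta^{p,x}-x|^2\le\E[\theta-p]
\end{equation}
for all $(p,x)$ and all stopping times $\theta\in[p,t_1]$. Fix $\epsilon\in(0,1)$. For $p\in A_S$ define
\[
\Lambda_p=\inf\{\lambda:U_\lambda(p,Y_p)=0\},\qquad
\mu_p=\sup_{p\le r\le t_1}\Big(K|Y_r-Y_p|-\frac{S(r-p)}{4\epsilon}\Big)+\frac{K^2\epsilon}{4qS}.
\]
We claim that, path by path, every $\lambda\in\mathcal B$ satisfies
\begin{equation}\label{cover}
\lambda\in\bigcup_{p\in A_S}[\Lambda_p-\mu_p,\Lambda_p]\qquad\text{for all sufficiently large }S.
\end{equation}

Fix the path and $\lambda\in\mathcal B$. Put $s=\tau_\lambda$, and let $p$ maximize $h(r)+Sr$ over $[t_0,s]$. Since $s$ satisfies \eqref{right} and is not a cone point, $p<s$. We have
\begin{equation}\label{steep}
h(r)\le h(p)-S(r-p)\qquad(p\le r\le s).
\end{equation}
Together with \eqref{right} and the choice of $p$, this shows that $p\in A_S$. It also shows that $p\to s$ as $S\to\infty$. Since $p<\tau_\lambda$, we have $\lambda\le\Lambda_p$. Write $x=Y_p$, $y'=Y_s$ and $\mu=\mu_p$, and treat these as constants. To obtain \eqref{cover} we show that $U_{\lambda+\mu}(p,x)=0$.

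By \eqref{fit} there is $r_0>0$, independent of $S$, with $U_{\lambda-r}(s,y')\le\epsilon r^+$ for all $r\le r_0$. If $K|y-y'|\le r_0$, then \eqref{dil} and the definition of $\mu$ give
\[
U_{\lambda+\mu}(s,y)\le\epsilon\big(K|y-x|+K|x-y'|-\mu\big)^+
\le\Big(\epsilon K|y-x|-\frac{K^2\epsilon^2}{4qS}+\frac{S(s-p)}4\Big)^+,
\]
and therefore
\begin{equation}\label{bar}
U_{\lambda+\mu}(s,y)\le qS|y-x|^2+S(s-p)/4 .
\end{equation}
If $K|y-y'|>r_0$ and $S$ is large, then $K|y-x|>r_0/2$. In this case \eqref{bar} holds because $U_{\lambda+\mu}\le U_0$ and $U_0$ is bounded.

Now apply dynamic programming on $[p,s]$. By \eqref{steep}, \eqref{bar} and $\lambda+\mu\ge0$,
\[
U_{\lambda+\mu}(p,x)\le\sup_{p\le\theta\le s}\E\Big[(\|f\|-S)(\theta-p)+qS|Y^{p,x}_\theta-x|^2+\frac S4(\theta-p)\Big].
\]
By \eqref{q}, the right side is zero when $S\ge2\|f\|$. This proves \eqref{cover}.

\textbf{Step 4. The length of the cover.} The set $A_S$ does not depend on $W$. For a Brownian motion $B$ one has $\E\sup_{r\ge0}(B_r-\nu r)=1/(2\nu)$. Applying this to the coordinates of $\pm W$ gives $\E\mu_p\le C\epsilon/S$ for $S\ge8K\|b\|$, with $C$ independent of $p,S,\epsilon$. Choose $S_j\to\infty$ with $\#A_{S_j}\le CS_j$. By \eqref{cover} and Fatou's lemma,
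\[
\E|\mathcal B|\le\liminf_j\sum_{p\in A_{S_j}}\E\mu_p\le C\epsilon .
\]
Since $\epsilon$ is arbitrary, the proof is complete.
\end{proof}

\subsection{Action times in the game}

We use the following result of Abramson and Evans \cite[Theorem 4.5]{AE}. For a two-sided Brownian motion $B$, almost surely, the times $p$ such that for some $S$ one has $B_s\ge B_p-S|s-p|$ for all $s\in\R$ are exactly the local minima of $B$. Since $B$ is continuous and $B_s/s\to0$ at infinity, it is enough that the inequality hold near $p$.

\begin{theo}\label{brown}
Assume (A1), (A2) and (A6). For almost every $(k,\kappa)$, the following holds for all starting points $(t,x)$. Almost surely, $\tau$ is a local minimum of $k$ on $E_1$ and a local minimum of $\kappa$ on $E_2$.
\end{theo}

\begin{proof}
Fix rationals $0<t_0<t_1<T$. Let $\Omega_0$ be the set of costs for which $[t_0,t_1]\cap Z_2=\emptyset$ and $t_1\notin Z_1$. Put $\bar V(s)=\sup_yV(s,y)$, $h=\bar V-k$ and $\psi=V(t_1)$, so that $M_sV=h(s)$. On $\Omega_0$ we have $h(t_1)<\inf\psi$. By Proposition \ref{limit}(ii), $V-h=U^h$ on $[t_0,t_1]\times\R^n$.

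\textbf{Step 1.} We show that on $\Omega_0$ the function $\bar V$ is Lipschitz on $[t_0,t_1]$. Off the action regions, $V$ has the mean value property of Proposition \ref{limit}(ii). In small cylinders it therefore agrees with the classical solution of the Dirichlet problem for $\partial_tV+\mathcal LV+f=0$. On the set
\[
Q=\{(s,y):t_0\le s\le t_1,\ V(s,y)\ge\bar V(s)-k_*/2\}
\]
we have $V-M_sV\ge k_*/2$. By uniform continuity, $Q$ is at positive distance from $\cR_1\cup\cR_2$. The interior Schauder estimates \cite[Chapter 3]{F} bound $\partial_tV$ uniformly on $Q$. A near maximizer of $V(s,\cdot)$ stays in $Q$ for a fixed length of time, so $\bar V$ is Lipschitz.

\textbf{Step 2.} We transfer Proposition \ref{stop} to $h$. By reversibility, the law of the costs on $[t_0,T]$ is absolutely continuous with respect to the law of a planar Brownian motion run backwards from a standard Gaussian value at $T$. We work under the latter law, with the backward filtration $\mathcal G_s$ generated by the costs on $[s,T]$.

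The Bermudan recursion makes sense for arbitrary real costs. Extend $V$ to all cost paths as the upper limit of $w^\pi$ along a fixed sequence of schedules with mesh tending to zero. Then $\bar V$ is progressively measurable in reversed time. For an integer $j$, let $\phi_j(s)$ be $\lim_{i\to\infty}i(\bar V(s+1/i)-\bar V(s))$ when this limit exists in $[-j,j]$, and zero otherwise. Set
\[
h^j(s)=\bar V(t_1)-k(s)-\int_s^{t_1}\phi_j(r)dr .
\]
Both $\psi$ and $h(t_1)$ are $\mathcal G_{t_1}$-measurable. By Girsanov's theorem, the conditional law of $h^j$ given $\mathcal G_{t_1}$ is equivalent to that of a Brownian motion run backwards from $h(t_1)$. By Step 1, on $\Omega_0$ we have $h=h^j$ for large $j$.

Proposition \ref{stop} and Fubini's theorem now give the following. For almost all costs in $\Omega_0$ and Lebesgue-almost every $x_0$, the entrance time into $\cR_1$ from $(t_0,x_0)$ is a.s.\ a cone point of $h$ whenever it lies in $(t_0,t_1)$. Since $\bar V$ is Lipschitz, a cone point of $h$ is a cone point of $-k$. By the theorem of Abramson and Evans it is a local minimum of $k$.

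\textbf{Step 3.} Discard the exceptional costs for all rational pairs $(t_0,t_1)$, and fix any $(t,x)$. The closed set $Z_1$ has empty interior, because $k(s)+C_1s$ is a.s.\ monotone on no interval. On $E_1$ there are therefore rationals $t<t_0<\tau<t_1<T$ for which the costs lie in $\Omega_0$. Since $\sigma$ is invertible, $Y^{t,x}_{t_0}$ has a density. The Markov property at $t_0$ and Step 2 prove the assertion on $E_1$. The argument on $E_2$ is symmetric.
\end{proof}

\begin{cor}
Consider the play of Theorem \ref{value}, started at time $t$. Under the assumptions of Theorem \ref{takagi}, all its action times in $(t,T]$ are a.s.\ rational, so the play satisfies hypothesis (H5) of \cite{EM}. Under those of Theorem \ref{brown}, for almost all costs, each action time in $(t,T]$ is a.s.\ a local minimum of the acting player's cost. In both cases every action time has a purely atomic law given the costs. If the cones are closed and the extrema in $M_sV$ and $N_sV$ are attained, these conclusions hold for an exactly optimal play.
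\end{cor}

\begin{proof}
By \eqref{land} and \eqref{sep}, each impulse lands outside $\cR_1\cup\cR_2$. Theorems \ref{takagi} and \ref{brown} hold for every starting point, so by the strong Markov property they apply to each action time in turn. A Brownian path has only countably many local minima.
\end{proof}

\end{document}
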